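\documentclass[12pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem*{thm}{Theorem}

\title{Differentiable increasing equilibria of the single-item continuous double auction: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
The single-item continuous double auction game of Ruijgrok (2012) is revisited. As in that paper, equilibria are sought among the differentiable, strictly increasing strategy profiles under which trade occurs, and the quotes of traders who cannot trade are disregarded. For linear supply and demand, Ruijgrok found that there is at most one such Bayesian Nash equilibrium, determined when it exists, and showed that its total expected profit equals that of the competitive market. A short, self-contained proof of these results is given, based on the quantile function of the transaction price. Uniqueness follows by considering the point where two such functions differ most, and holds for nonlinear supply and demand as well. The profit identity for the linear case reduces to the integral of one derivative. (JEL C72, D44)
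\end{abstract}
KEYWORDS: Continuous double auction; Bayesian Nash equilibrium; quantile function; maximum principle.

\section{Introduction}
Since the experiments of Smith (1962) and the simulations of Gode and Sunder (1993), much has been learned about how continuous double auctions behave, but few strategic models of them have been solved. One that can be solved is the game of Ruijgrok (2012). Traders are drawn one by one from infinite populations of buyers and sellers, each submits a quote that was fixed in advance, and the first transaction ends the game.

Ruijgrok's main result concerns linear supply and demand, and differentiable, strictly increasing strategies under which trade occurs. In this class there is at most one Bayesian Nash equilibrium (BNE). When it exists it has a closed form, and it gives buyers and sellers together the same expected profit as competitive behaviour, although the latter is not an equilibrium. The $k$-double auction of Chatterjee and Samuelson (1983), by comparison, has a continuum of equilibria, see Satterthwaite and Williams (1989).

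The original proof, the only one we know of, has three parts. The payoffs are found by enumerating sequences of bids and asks. Uniqueness is obtained from the separatrices of a vector field on a surface in three-dimensional space. The total profit is found by integrating the explicit solution, with the help of computer algebra.

We replace each part by a shorter argument. The payoffs follow from the waiting time for the first trader who accepts a given price. If $p(t)$ is the $t$-quantile of the transaction price, the seller and the buyer who quote $p(t)$ in equilibrium have valuations
\[
m=p-\tfrac12(1-t)p'\, ,\qquad M=p+\tfrac12tp'\, .
\]
Where one such function $p$ exceeds another by the largest amount, both $m$ and $M$ are larger. There is then more supply and less demand, whereas the ratio of the two is fixed by $t$. This proves uniqueness without solving any equation. It does not use linearity, and so answers the question on uniqueness for nonlinear supply and demand raised in Ruijgrok's conclusion. Finally, the profit identity comes down to the fact that $(1-t)M-tm$ is the derivative of $t(1-t)p$.

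The model, the payoff formulas, the price distribution and the explicit equilibrium are all due to Ruijgrok, and are derived again here. The formula for $M$ is that of a first-price auction with three bidders. Its quantile form is well known in econometrics, see Gimenes and Guerre (2020, Proposition 1), and goes back to the identity of Guerre, Perrigne and Vuong (2000). Deriving first order conditions from incentive inequalities and then comparing two solutions is also familiar from first-price auctions, as in Maskin and Riley (2003) and Lebrun (2006). No result of these papers is assumed.

Section 2 describes the game and states the theorem. Sections 3 and 4 give the payoffs and the price distribution. Uniqueness is proved in section 5 and the linear case is solved in section 6. Section 7 treats competitive behaviour, section 8 compares the profits, and section 9 closes with some remarks.

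\section{The model}
The supply function $S:[0,1]\to[s_-,s_+]$ is strictly increasing and the demand function $D:[0,1]\to[d_-,d_+]$ is strictly decreasing. Both are onto and continuously differentiable, their ranges lie in $[0,1]$, and $s_-<d_+$, $d_-<s_+$. The valuation, or {\it type}, of a random seller is $S(q)$ and that of a random buyer is $D(q)$, with $q$ uniform on $[0,1]$. The two graphs meet at the competitive price $p^*$.

A seller of type $v$ asks $a(v)\in[0,1]$ and a buyer of type $v$ bids $b(v)\in[0,1]$. Asks and bids are both called {\it quotes}. At each time $\tau=1,2,\ldots$ an independent random trader arrives, who is a seller or a buyer with probability $1/2$ each. The lowest ask and the highest bid so far, if any, are the {\it standing} quotes, with ties resolved in favour of the earlier one. The auction ends when a new bid is at least the standing ask, or a new ask is at most the standing bid. The two traders concerned then trade at the standing quote. At price $x$, a buyer of type $v$ gains $v-x$ and a seller of type $v$ gains $x-v$. All others gain nothing.

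The payoff of a type is its expected profit per unit mass of traders. Thus
\begin{align}\label{payoff}
\pi_b(x,v)=\frac12\sum_{\tau\geq1}E\big[\text{profit of a buyer of type $v$ who bids $x$ at time $\tau$}\big]\, ,
\end{align}
where all other arrivals follow $(a,b)$ and the profit is zero if the auction has already ended. The payoff $\pi_a(x,v)$ of a seller is defined in the same way. The pair $(a,b)$ is a BNE if $a(v)$ maximizes $\pi_a(\cdot,v)$ and $b(v)$ maximizes $\pi_b(\cdot,v)$ over $[0,1]$, for all types.

The averages $P_a$ of $\pi_a(a(v),v)$ over the sellers and $P_b$ of $\pi_b(b(v),v)$ over the buyers are the expected profits of the successful seller and buyer. The {\it total expected profit} $P_a+P_b$ is therefore the expected difference between their types.

Write $a_\pm=a(s_\pm)$ and $b_\pm=b(d_\pm)$. We call $(a,b)$ {\it regular} if $a$ and $b$ are strictly increasing and differentiable on their closed domains, and $a_-<b_+$, so that trade occurs. This is the class of Ruijgrok (2012, sections 2 and 5). Sellers who ask at most $b_+$ and buyers who bid at least $a_-$ are {\it intramarginal}. The others cannot trade, and equilibria that differ only in their quotes are identified.

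A {\it one-price strategy} with price $r\in(s_-,d_+)$ is a pair in which sellers of type at most $r$ and buyers of type at least $r$ quote $r$, while the other sellers ask more and the other buyers bid less. The case $r=p^*$ is the {\it competitive market}.

In the {\it linear case}, $S(q)=s_-+\alpha q$ and $D(q)=d_+-\beta q$, we put
\[
\Delta=d_+-s_-\, ,\qquad \gamma=\frac{\sqrt\beta}{\sqrt\alpha+\sqrt\beta}\, ,\qquad L(t)=(1-\gamma)t+\gamma(1-t)\, .
\]

\begin{thm}\leavevmode
\begin{enumerate}
\item For all $S$ and $D$ as above, there is at most one regular BNE.
\item In the linear case, a regular BNE exists if and only if
\begin{align}\label{cond}
(1-\gamma^2)\Delta\leq\alpha\qquad\text{and}\qquad\gamma(2-\gamma)\Delta\leq\beta\, .
\end{align}
Its intramarginal traders are the sellers of type $s_-+\alpha t\,n(t)$ and the buyers of type $d_+-\beta(1-t)n(t)$, for $0\leq t\leq1$. Both quote $p(t)$, where
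\begin{align}\label{explicit}
p(t)=s_-+\Delta(1-\gamma)^2\,\frac{t+\gamma}{L(t)}\, ,\qquad
n(t)=\frac{\Delta}{(\sqrt\alpha+\sqrt\beta)^2}\,\frac{L(t)+\gamma(1-\gamma)}{L(t)^2}\, .
\end{align}
\item For all $S$ and $D$ as above, no one-price strategy is a BNE.
\item In the linear case, if \eqref{cond} holds, the regular BNE and the competitive market both have total expected profit $\Delta/2$. The BNE has a larger fraction of intramarginal traders on each side.
\end{enumerate}
\end{thm}

Reflecting all prices and types by $x\mapsto1-x$ exchanges buyers and sellers. We will therefore often argue for one side only.

\section{Expected payoffs}
Fix a regular pair. The quotes then have continuous distributions, so ties can be ignored. Let
\[
A(x)=Pr(\text{ask}\leq x)\, ,\quad B_c(x)=Pr(\text{bid}\geq x)\, ,\quad N=A+B_c\, ,\quad T=A/N\, .
\]
Since $a_-<b_+$, we have $N>0$ on $[0,1]$. The function $T$ is continuous and nondecreasing. It equals $0$ exactly on $[0,a_-]$ and $1$ exactly on $[b_+,1]$.

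Say that a quote {\it accepts} $x$ if it is an ask $\leq x$ or a bid $\geq x$. Each arrival accepts $x$ with probability $N(x)/2$. The mean waiting time for such a quote is thus $2/N(x)$, and when it comes it is an ask with probability $T(x)$.

\begin{lem}\label{lem1}
For a regular pair,
\begin{align}
\pi_b(x,v)&=\int_0^x\frac{2(v-y)\,dT(y)-T(y)\,dy}{N(y)}\, ,\label{pib}\\
\pi_a(x,v)&=\int_x^1\frac{2(y-v)\,dT(y)-(1-T(y))\,dy}{N(y)}\, .\label{pia}
\end{align}
\end{lem}
\noindent{\bf Proof}: A quote $x$ becomes a standing quote exactly when no earlier quote accepts $x$. Indeed, in that case all earlier bids are below $x$ and all earlier asks above it. In the opposite case either the auction is over or a standing quote accepts $x$, so that the new quote is beaten or trades at once.

Once standing, the quote $x$ remains so until the next quote that accepts $x$, since no other can displace it or cause a trade. It trades if and only if that next quote comes from the other side.

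We now evaluate \eqref{payoff}. The probabilities that no quote before $\tau$ accepts $x$ sum to $2/N(x)$. Buying at one's own bid $x$ therefore has weight $\frac12\cdot\frac{2}{N(x)}\cdot T(x)$. In the same way, an ask in $dy$ becomes standing with probability $dA(y)/N(y)$, after which on average $2/N(y)$ arrivals find it standing. Buying at such an ask, for $y\leq x$, has weight $dA(y)/N(y)^2$. Hence
\[
\pi_b(x,v)=(v-x)\frac{T(x)}{N(x)}+\int_0^x(v-y)\frac{dA(y)}{N(y)^2}\, .
\]
All these functions are continuous and of bounded variation, and $A=TN$ gives $d(T/N)+dA/N^2=2\,dT/N$. So the two sides of \eqref{pib} have the same differential, and both vanish at $x=0$. Reflection gives \eqref{pia}. \qed

\section{Distribution of transaction prices}
The same reasoning explains the function $T$. No trade takes place before the first quote that accepts $x$. If that quote is an ask, it either trades at once at a bid below $x$, or keeps both standing quotes at or below $x$ from then on. If it is a bid, the price is likewise at least $x$. Therefore
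\[
Pr(\text{transaction price}\leq x)=T(x)\, .
\]

\section{Bayesian Nash equilibria}
\subsection{First order conditions}
To a differentiable function $p:[0,1]\to\mathbb R$ we associate
\begin{align}\label{mM}
m(t)=p(t)-\tfrac12(1-t)p'(t)\, ,\qquad M(t)=p(t)+\tfrac12tp'(t)\, .
\end{align}

\begin{lem}\label{lem2}
In a regular BNE, $T:[a_-,b_+]\to[0,1]$ has a continuously differentiable inverse $p$. For each $t\in[0,1]$, the number $m(t)$ is a seller type, $M(t)$ is a buyer type, both quote $p(t)$, and
\begin{align}\label{balance}
(1-t)\,S^{-1}(m(t))-t\,D^{-1}(M(t))=0\, .
\end{align}
\end{lem}
\noindent{\bf Proof}:
\begin{enumerate}
\item {\it An ask $x=a(v)<b_+$ satisfies $x>v$, and a bid $x=b(v)>a_-$ satisfies $x<v$.} Suppose the ask has $x\leq v$. By \eqref{pia}, raising it by $\varepsilon$ gains at least
\[
\int_x^{x+\varepsilon}\frac{1-T}{N}\,dy-2\varepsilon\int_x^{x+\varepsilon}\frac{dT}{N}
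=\varepsilon\,\frac{1-T(x)}{N(x)}+o(\varepsilon)\, ,
\]
which is positive for small $\varepsilon$. Bids are symmetric.

\item {\it With derivatives taken within $[a_-,a_+]$ and $[b_-,b_+]$ respectively,}
\begin{align}\label{foc}
T'(x)=\frac{1-T(x)}{2(x-v)}\ \text{ if }x=a(v)<b_+\, ,\qquad
T'(x)=\frac{T(x)}{2(v-x)}\ \text{ if }x=b(v)>a_-\, .
\end{align}
Let $x=a(v)<b_+$ and let $\tilde x=a(\tilde v)$ be another ask. Each of the two types weakly prefers her own ask, so some type $w$ between them is indifferent. By \eqref{pia},
\[
\int_x^{\tilde x}\frac{2(y-w)}{N(y)}\,dT(y)=\int_x^{\tilde x}\frac{1-T(y)}{N(y)}\,dy\, .
\]
As $\tilde x\to x$ we have $w\to v$, and the integrands tend uniformly to $2(x-v)/N(x)>0$ and $(1-T(x))/N(x)$. Since $T$ is monotone, division by $\tilde x-x$ gives the first formula. The second is symmetric.

\item {\it Every price in $[a_-,b_+]$ is both an ask and a bid.}\footnote{The argument for the corresponding step in Ruijgrok (2012, Lemma 2.2) treats a seller who asks less than every bid as certain to win. She can, however, be undercut before any bid arrives, so we argue differently.} By symmetry it is enough to exclude $a_-<b_-$. In that case step 1 gives $b_-<d_-<s_+$ and $a_+\geq\min(b_+,s_+)$, so $a_-<b_-<a_+$. By step 2, $T$ has a two-sided derivative at $b_-$, and $0<T(b_-)<1$.

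To the left of $b_-$ we have $B_c=1$, so $A=T/(1-T)$ has a finite left derivative at $b_-$. As $A$ is the inverse of the differentiable function $a\circ S$, it follows that $(a\circ S)'(A(b_-))\neq0$ and that $A$ is differentiable at $b_-$. Then so is $B_c=A(1-T)/T$, with derivative zero because it is constant on the left. But $(b\circ D)(B_c(x))=x$ on $[b_-,b_+]$, and the chain rule at $b_-$ gives $0=1$.

\item The two formulas \eqref{foc} now hold on $[a_-,b_+)$ and $(a_-,b_+]$. Together they show that $T'$ is continuous and positive on $[a_-,b_+]$, so $T$ has a continuously differentiable inverse $p$. Solving \eqref{foc} for $v$ at $x=p(t)$ gives $a^{-1}(p(t))=m(t)$ and $b^{-1}(p(t))=M(t)$, at the endpoints by continuity. Thus $A(p(t))=S^{-1}(m(t))$ and $B_c(p(t))=D^{-1}(M(t))$, and \eqref{balance} restates $T(p(t))=t$. \qed
\end{enumerate}

\subsection{Uniqueness}
\begin{lem}\label{lem3}
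At most one differentiable function $p$ satisfies \eqref{balance} on $[0,1]$. This remains true if $S^{-1}$ is replaced by any strictly increasing function and $D^{-1}$ by any strictly decreasing function.
\end{lem}
\noindent{\bf Proof}: Suppose that $p_1$ and $p_2$ are solutions and that $\delta=p_1-p_2$ has a positive maximum at $t$. Whether or not $t$ is an endpoint, $(1-t)\delta'(t)\leq0\leq t\delta'(t)$. By \eqref{mM}, $m_1(t)>m_2(t)$ and $M_1(t)>M_2(t)$. The left-hand side of \eqref{balance} is then strictly larger for $p_1$ than for $p_2$, although both are zero. Hence $p_1\leq p_2$, and likewise $p_2\leq p_1$. \qed

\medskip
By Lemma \ref{lem2}, $p$ determines the intramarginal types and their quotes. This proves part 1 of the theorem.

\section{Special case: linear supply and demand}
Extend $S^{-1}$ and $D^{-1}$ linearly to $\mathbb R$. Equation \eqref{balance} becomes
\begin{align}\label{linear}
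\beta(1-t)(m-s_-)=\alpha t(d_+-M)\, ,
\end{align}
and by Lemma \ref{lem3} it suffices to exhibit one solution.\footnote{To find it, note that \eqref{linear} says that $\alpha t^2(d_+-p)+\beta(1-t)^2(p-s_-)$ is constant, and evaluate the constant at $t=\gamma$. This first integral appears in Ruijgrok (2012, Appendix D).} The function $p$ in \eqref{explicit} satisfies
\[
d_+-p=\Delta\gamma^2\,\frac{2-t-\gamma}{L}\, ,\qquad p'=\frac{2\Delta\gamma^2(1-\gamma)^2}{L^2}\, .
\]
Substitution in \eqref{mM} gives
\begin{align}\label{types}
m=s_-+\alpha t\,n\, ,\qquad M=d_+-\beta(1-t)\,n\, ,
\end{align}
so $p$ solves \eqref{linear}. Any regular BNE is therefore the one described in the theorem. By Lemma \ref{lem2}, it requires
\begin{align}\label{ends}
m(1)=p(1)=s_-+(1-\gamma^2)\Delta\leq s_+\, ,\qquad M(0)=p(0)=d_+-\gamma(2-\gamma)\Delta\geq d_-\, ,
\end{align}
and these are the conditions \eqref{cond}.

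Conversely, assume \eqref{cond}. From \eqref{mM} and $p''=-2p'L'/L$ we find
\[
m'=p'\Big(\frac12+\frac{1-\gamma}{L}\Big)>0\, ,\qquad M'=p'\Big(\frac12+\frac{\gamma}{L}\Big)>0\, .
\]
So $a=p\circ m^{-1}$ on $[s_-,p(1)]$ and $b=p\circ M^{-1}$ on $[p(0),d_+]$ are differentiable and strictly increasing. They fix $p(1)$ and $p(0)$ respectively, with slope $2/3$ there. Continued linearly up to $s_+$ and down to $d_-$, they therefore stay in $[0,1]$ and form a regular pair.

For this pair \eqref{types} gives $A(p(t))=tn(t)$ and $B_c(p(t))=(1-t)n(t)$, so $N(p(t))=n(t)$ and $T(p(t))=t$. Lemma \ref{lem1} now reads
\begin{align}\label{global}
\pi_b(p(t),v)=2\int_0^t\frac{v-M(u)}{n(u)}\,du\, ,\qquad
\pi_a(p(t),v)=2\int_t^1\frac{m(u)-v}{n(u)}\,du\, .
\end{align}
Since $M$ increases, the first integral is largest where $M(t)=v$, or at $t=0$ if $v<M(0)$. By \eqref{pib}, the payoff is zero for bids up to $p(0)$ and decreases beyond $p(1)$. Every buyer thus plays a best reply among all bids in $[0,1]$. The same holds for the sellers, which proves part 2.

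The form in which Ruijgrok gives the solution follows by eliminating $t$. For $x=p(t)$ put $U=\alpha(d_+-x)$ and $V=\beta(x-s_-)$. Then $t+\gamma=2V/(U+V)$ and $L=2\alpha\gamma^2\Delta/(U+V)$, so that
\[
A(x)=\big((2-\gamma)V-\gamma U\big)R\, ,\qquad B_c(x)=\big((1+\gamma)U-(1-\gamma)V\big)R\, ,
\]
with $R=\frac{1}{2\alpha\beta}\big(1+\frac{U+V}{2\Delta\sqrt{\alpha\beta}}\big)$.

\section{One-price strategies}
Consider a one-price strategy with price $r$, and let $q_d>0$ be the fraction of buyers who bid $r$. An ask $r$ arrives eventually, with probability one. A buyer who bids $r$ therefore trades exactly when no earlier buyer has bid $r$, and
\[
\pi_b(r,d_+)=\frac{d_+-r}{2}\sum_{\tau\geq1}\Big(1-\frac{q_d}{2}\Big)^{\tau-1}=\frac{d_+-r}{q_d}\, .
\]
If he bids $r+\varepsilon<d_+$ instead, he trades whenever he finds the auction open, and pays at most $r+\varepsilon$. This includes all the previous cases. It also includes arriving at $\tau=2$ after a first bid of $r$, an event of probability $q_d/2$. Hence
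\[
\pi_b(r+\varepsilon,d_+)\geq(d_+-r-\varepsilon)\Big(\frac1{q_d}+\frac{q_d}{4}\Big)>\pi_b(r,d_+)
\]
for small $\varepsilon>0$. This proves part 3.

\section{Profits in the BNE and in the competitive market}
We return to the linear case and assume \eqref{cond}. In the competitive market, the trade is between the first buyer and the first seller to quote $p^*$. Their types are uniform on $[p^*,d_+]$ and $[s_-,p^*]$, so the total expected profit is
\[
\tfrac12(p^*+d_+)-\tfrac12(s_-+p^*)=\tfrac12\Delta\, .
\]
In the BNE, by \eqref{global}, a buyer of type $v$ receives $2\int_0^1\max(v-M(t),0)\,dt/n(t)$. The buyers of type above $M(t)$ form a fraction $(1-t)n(t)$ of all buyers. As types are uniform, they exceed $M(t)$ by $\frac12(d_+-M(t))$ on average. Averaging over $v$ thus cancels $n$, and with the same step for the sellers we obtain
\[
P_b=\int_0^1(1-t)(d_+-M)\,dt\, ,\qquad P_a=\int_0^1t\,(m-s_-)\,dt\, .
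\]
By \eqref{mM}, $(1-t)M-tm=\big(t(1-t)p\big)'$. Therefore
\[
P_a+P_b=\tfrac12\Delta-\Big[t(1-t)p(t)\Big]_0^1=\tfrac12\Delta\, .
\]

By \eqref{ends}, the intramarginal buyers of the BNE are those of type at least $s_-+(1-\gamma)^2\Delta$, and the intramarginal sellers are those of type at most $d_+-\gamma^2\Delta$. Since $(\sqrt\alpha+\sqrt\beta)^2>\alpha+\beta$,
\[
s_-+(1-\gamma)^2\Delta<s_-+\frac{\alpha\Delta}{\alpha+\beta}=p^*=d_+-\frac{\beta\Delta}{\alpha+\beta}<d_+-\gamma^2\Delta\, .
\]
Both groups are thus larger than in the competitive market. This proves part 4 and completes the proof of the theorem.

\section{Conclusion}
When traders are labelled by the quantile of the transaction price at which they quote, their types in a regular BNE depend linearly on a single function $p$. Uniqueness then needs only that supply increases and demand decreases. The equality of profits uses the uniform distribution of types, but not the explicit form of $p$.

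We have not determined when a regular BNE exists for nonlinear supply and demand, or what its total profit is in that case. Apart from the one-price strategies, profiles that are not regular also lie outside the theorem, as they do in Ruijgrok (2012).

\section*{References}
\begin{description}
\item Chatterjee, K. and W. Samuelson (1983). Bargaining under incomplete information. {\it Operations Research} 31, 835--851.
\item Gimenes, N. and E. Guerre (2020). Quantile-regression methods for first-price auctions. arXiv:1909.05542.
\item Gode, D.K. and S. Sunder (1993). Allocative efficiency of markets with zero-intelligence traders. {\it Journal of Political Economy} 101, 119--137.
\item Guerre, E., I. Perrigne and Q. Vuong (2000). Optimal nonparametric estimation of first-price auctions. {\it Econometrica} 68, 525--574.
\item Lebrun, B. (2006). Uniqueness of the equilibrium in first-price auctions. {\it Games and Economic Behavior} 55, 131--151.
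\item Maskin, E. and J. Riley (2003). Uniqueness of equilibrium in sealed high-bid auctions. {\it Games and Economic Behavior} 45, 395--409.
\item Ruijgrok, M. (2012). A single-item continuous double auction game. arXiv:1210.5541.
\item Satterthwaite, M.A. and S.R. Williams (1989). Bilateral trade with the sealed bid $k$-double auction: existence and efficiency. {\it Journal of Economic Theory} 48, 107--133.
\item Smith, V.L. (1962). An experimental study of competitive market behavior. {\it Journal of Political Economy} 70, 111--137.
\end{description}

\end{document}
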